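# Nonstationary Linear Sources with Unknown Dynamics: Parameter Estimation, the Price of Universality, and Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of lossy compression of an unstable linear source whose dynamics are unknown to the designer of the code. The system may belong to any semialgebraic class of state-space models whose unstable modes are controllable and observable. The noise is i.i.d. with a known law and independent components, each with a bounded density and a finite moment of some positive order. Under an excess mean squared error criterion, universality costs $n\Pi+O(\log n)$ nats at blocklength $n$, up to shifts of $1/n$ in the distortion threshold and the excess probability. The exponent $\Pi$ is an explicit combination of the logarithms of the unstable eigenvalue moduli, with integer weights set by the class. One sequence of codes achieves this cost at every system, and no sequence improves on it outside a null set. For Gaussian noise and distortions below the maximum distortion, the dispersion is the same as for a known system. In particular, for the Gauss-Markov source with unknown gain $a>1$, the optimal rate is $\mathbb R_U(d)+\log a$ for almost every $a$. The converse rests on confidence regions whose volume decays with exponent $\Pi$. We show that this exponent is optimal for fully observed systems with nondegenerate Gaussian noise.

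**Index Terms:** Universal lossy compression, unstable processes, rate-distortion theory, finite blocklength analysis, dispersion, system identification.

## I. Introduction

### A. Overview

We study estimation and compression of the output of the linear system
$$X_t=AX_{t-1}+BZ_t,\qquad U_t=CX_t,\qquad t\ge1,\tag{1}$$
where $X_0=0$, $X_t\in\mathbb R^k$, $U_t\in\mathbb R^p$, and the $Z_t\in\mathbb R^q$ are i.i.d. The triple $\theta=(A,B,C)$ is known only to lie in a given class.

Tian and Kostina [1] treated the scalar Gaussian case $U_t=aU_{t-1}+Z_t$ with $a>1$. They bounded the error in estimating $a$. They then used that bound to find the dispersion $\mathbb V_U(d)$, which governs the approach of the optimal rate to the rate-distortion function $\mathbb R_U(d)$. Their codebook is designed with exact knowledge of $a$.

We show that this knowledge is worth a positive rate. Suppose that $a$ is only known to lie in an interval, however short. Then, for almost every $a$, the best rate at distortion $d<d_{\max}$ and excess-distortion probability $\epsilon$ is
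$$\mathbb R_U(d)+\log a+\sqrt{\frac{\mathbb V_U(d)}n}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}n\Big).\tag{2}$$
The reason is that an acceptable reproduction reveals $a$ to within roughly $a^{-n}$. Each codeword is therefore useful for an exponentially small set of gains.

Our main results, Theorems 3 and 4, identify the extra rate $\Pi(\theta)$ for every semialgebraic class of systems (1), under the assumptions of Section III-A. Partial observations, repeated eigenvalues, Jordan blocks and unit roots are allowed. The value of $\Pi$ depends on neither the distortion threshold nor the noise law, and the proofs do not require knowing the rate-distortion function. Theorem 5 gives the second-order term for Gaussian noise. Theorems 1 and 2 describe the role of the same exponent in parameter estimation.

### B. Motivations

For stationary sources, universal codes justify using the rate-distortion function as a benchmark when the model is unknown. For unstable sources, the rate-distortion function has been available since 1970 [3], and it is closely tied to estimation and control over digital links [1], [6]. The coefficients of a physical system are never known exactly, so it matters whether this benchmark can be attained without them.

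Our results answer this question and put a value on structural knowledge. Let $h$ be the sum of the logarithms of the unstable eigenvalue moduli. For a fully observed system, an arbitrary unknown $k\times k$ matrix costs $kh$ extra nats per sample. An unknown diagonal matrix costs $h$. An unknown multiple of a known matrix costs only the logarithm of the spectral radius.

### C. Notations

Logarithms are natural, $\log^+x=\log\max(1,x)$, and $Q$ is the standard Gaussian tail function. The Euclidean norm is $|\cdot|$. For $v=(v_1,\dots,v_n)$ with $v_t\in\mathbb R^p$, put
$$\|v\|^2=\frac1n\sum_{t=1}^n|v_t|^2,\qquad \|v\|_\infty=\max_{t\le n}|v_t|.$$
For an infinite sequence, these norms refer to the first $n$ terms. We write $U=(U_1,\dots,U_n)$, and $\mathrm{Leb}$ is Lebesgue measure. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

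## II. Previous Works

### A. Parameter Estimation

White [13] and Anderson [14] established the exponential accuracy of least squares for explosive autoregressions. Tian and Kostina [1] proved nonasymptotic tail bounds in the scalar case and proposed vector systems as a direction for further work. Faradonbeh et al. [15] and Sarkar and Rakhlin [16] obtained finite-sample bounds for vector systems under a regularity condition, which asks each unstable eigenvalue to have geometric multiplicity one. Least squares can be inconsistent without that condition [16].

These results bound a norm of the estimation error. Compression depends on the volume of the set of plausible parameters, which involves all the unstable modes and the shape of the class. Our volume bounds need no regularity condition.

### B. Nonasymptotic and Universal Rate-distortion Theory

Gray [3] and Hashimoto and Arimoto [4] found the rate-distortion function of nonstationary Gaussian autoregressions. Sahai and Mitter [6] split the description of an unstable process into two streams, one of which carries the unstable growth. Building on the bounds of Kostina and Verdú [5], the paper [1] found the dispersion of the scalar source. Taşçı and Kostina [2] extended this to a broad class of Gaussian sources with memory, with remainder $O(\log n/n)$. All of these coding theorems assume a known model.

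Universal lossy codes for stationary sources go back to Ziv [7]. Their redundancy is studied in [8], [9], and Raginsky [10] constructs codes that also identify a stationary mixing source. In these settings the cost of universality per sample vanishes.

In lossless coding, Rissanen [11] showed that accurate estimation forces redundancy at almost every parameter. Our converse adapts his principle. Ploberger and Phillips [12] extended his bound to nonstationary econometric models through the determinant of an information matrix. Section V-B compares $\Pi$ with the Fisher information.

Model uncertainty has also been studied in rate-limited feedback control [17], [18], where the controller prevents the state from growing. We know of no earlier characterization of the universal rate-distortion tradeoff of an unstable source, even a scalar one.

## III. Parameter Estimation

### A. Model Classes

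The following assumptions are in force throughout.

* **Noise.** The $Z_t$ are i.i.d. with a known law. Their components are independent and have bounded densities, and $\mathbb E|Z_1|^\alpha<\infty$ for some $\alpha>0$.
* **Admissibility.** Every eigenvalue of $A$ of modulus greater than one is controllable for $(A,B)$ and observable for $(A,C)$.

Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_k|$, and define
$$s_i=\log^+|\lambda_i|,\quad s_{k+1}=0,\quad h=\sum_{i=1}^ks_i,\quad J=\{j\le k:s_j>s_{j+1}\}.$$

**Definition 1.** A *cell* is a bounded set of admissible systems on which $J$ is constant, and which is the image of a cube $\Omega=(0,1)^m$, $m\ge0$, under an analytic semialgebraic embedding.

We identify a cell with $\Omega$. "Almost every" refers to Lebesgue measure on $\Omega$, which is a unit point mass if $m=0$.

Admissibility and the value of $J$ are semialgebraic conditions. Hence every bounded semialgebraic set of admissible systems is a finite disjoint union of cells [20, Prop. 2.9.10], and every unbounded one is a countable union. It therefore suffices to treat countable unions of cells.

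### B. The Exponent $\Pi$

Fix a cell. For $j\in J$, let $P_j(\theta)$ be the spectral projection of $A$ associated with $\lambda_1,\dots,\lambda_j$, and let $\mathcal V_j(\theta)$ be its range. This projection is real, and it is analytic and semialgebraic in $\theta$. Let $P$ and $\mathcal V$ be the projection and subspace associated with all the unstable eigenvalues.

The *free response* from $x\in\mathbb R^k$ is the sequence $y(\theta,x)=(CA^tx)_{t\ge1}$. Define
$$\Phi_j(\theta,x)=\big(CA^tP_j(\theta)x\big)_{t=1}^{2k},\qquad \delta_j=\max_{\theta,x}\operatorname{rank}D\Phi_j(\theta,x).\tag{3}$$
Thus $\delta_j$ counts the degrees of freedom in the $j$ fastest modes when both the system and the initial state vary.

**Definition 2.** For $\theta$ in the cell,
$$\Lambda(\theta)=\sum_{j\in J}(s_j-s_{j+1})\delta_j,\qquad \Pi(\theta)=\Lambda(\theta)-h(\theta)=\sum_{j\in J}(s_j-s_{j+1})(\delta_j-j).\tag{4}$$

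Formula (4) pairs growth rates with dimensions, as the Ledrappier–Young entropy formula does [19]. The next two propositions, proved in Appendix F, evaluate it.

**Proposition 1.** On every cell the following hold.

(a) $0\le\Pi\le ph$.

(b) If the space $\{y(\theta,v):v\in\mathcal V(\theta)\}$ is the same for all $\theta$, then $\Pi\equiv0$. Otherwise $\Pi>0$ everywhere.

(c) $\Pi=ph$ if the cell is open in the space of all triples $(A,B,C)$. The same holds, with $p=1$, for an open set of scalar autoregressions of order $k$.

**Proposition 2.** Suppose that $C=I$. Then $\delta_j-j$ is the maximum, over $\theta$ and $v\in\mathcal V_j(\theta)$, of the rank of
$$E\mapsto(Ev,EAv,\dots,EA^{k-1}v),$$
where $E$ ranges over the directional derivatives of $A$ at $\theta$. For fixed invertible $B$ and cells open in the following families, this gives:

| Unknown matrix $A$ | $\Pi$ |
|---|---|
| arbitrary | $kh$ |
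| symmetric | $\sum_i(k-i+1)s_i$ |
| diagonal | $h$ |
| multiple of a known matrix | $s_1$ |
| $I_N\otimes A_1$, with $A_1$ an arbitrary $\ell\times\ell$ matrix | $\ell h/N$ |

### C. Confidence Regions

A *confidence region* is a jointly measurable assignment $c\mapsto\mathcal R_n(c)\subseteq\Omega$, for $c\in\mathbb R^{np}$. Since $\Pi$ varies over the cell, we measure regions by the weighted volume
$$\mathrm{Vol}_n(\mathcal R)=\int_{\mathcal R}e^{n\Pi(\theta)}\,d\theta .$$

**Theorem 1.** For every cell there are a constant $K$ and confidence regions $\mathcal R_n$ with the following properties.

(a) For all large $n$ and all $c$, $\mathrm{Vol}_n(\mathcal R_n(c))\le n^K$.

(b) For almost every $\theta$ and all large $n$, with $\mathbb P_\theta$-probability at least $1-1/n$,
$$\theta\in\mathcal R_n(c)\quad\text{for every }c\text{ with }\|U-c\|\le n.$$

Part (b) allows the regions to be computed from a lossy reproduction of the data. The next theorem shows that, in the fully observed Gaussian case, the raw data give no better exponent.

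**Theorem 2.** Suppose that $C=I$ and $B$ is invertible throughout the cell, and that $Z_t\sim\mathcal N(0,I)$. There is a constant $K$ such that any confidence regions with $\sup_c\mathrm{Vol}_n(\mathcal R_n(c))\le n^{-K}$ satisfy
$$\mathbb P_\theta[\theta\in\mathcal R_n(U)]\to0\quad\text{for almost every }\theta.$$

The proofs are in Appendix B.

## IV. The Price of Universality and the Dispersion

### A. Operational Definitions

For a random vector $Y$ in $\mathbb R^{np}$, let $M(Y;r,\epsilon)$ be the least size of a set $\mathcal K$ such that $\mathbb P[\min_{c\in\mathcal K}\|Y-c\|>r]\le\epsilon$. The minimum code size for a known system is
$$M^\star_\theta(n,d,\epsilon)=M(U;\sqrt d,\epsilon)\quad\text{under }\mathbb P_\theta.$$

**Definition 3.** A *universal code* of blocklength $n$ is a list $c_1,c_2,\dots$ of points of $\mathbb R^{np}$ that does not depend on $\theta$. Its *size at $\theta$* is
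$$M_\theta(n,d,\epsilon)=\inf\Big\{M:\ \mathbb P_\theta\Big[\min_{i\le M}\|U-c_i\|^2>d\Big]\le\epsilon\Big\}.$$

This definition covers fixed-length codes. It also covers prefix codes: if the reproductions are listed by codeword length, those of length at most $L$ nats are among the first $e^L$. Conversely, the index $i$ can be encoded in $\log i+O(\log\log(i+2))$ nats.

### B. Coding Theorems

**Theorem 3 (Converse).** Fix a cell and any sequence of universal codes. For almost every $\theta$, all $d>0$ and all $\epsilon\in(0,1)$,
$$\log M_\theta(n,d,\epsilon)\ge\log M^\star_\theta\Big(n,d,\epsilon+\frac1n\Big)+n\Pi(\theta)-O(\log n).\tag{5}$$

**Theorem 4 (Achievability).** Fix countably many cells with $p$ outputs. The dimensions $k,q$ and the noise law may vary from cell to cell. There is one sequence of universal codes such that, for every cell, every $\theta$ in it, all $d>0$ and all $\epsilon\in(0,1)$,
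$$\log M_\theta(n,d,\epsilon)\le\log M^\star_\theta\Big(n,d-\frac1n,\epsilon-\frac1n\Big)+n\Pi(\theta)+O(\log n).\tag{6}$$

The remainders are for fixed $\theta,d,\epsilon$ as $n\to\infty$. The proofs are in Appendices C and D.

*Remark 1.* The null set in Theorem 3 cannot be removed. A single admissible system is a cell with $\Pi=0$, and countably many such cells may be added in Theorem 4.

### C. Second-order Coding Theorem

Let $Z_t\sim\mathcal N(0,I)$, and let $\sigma_{n,i}^2$, $i\le np$, be the eigenvalues of the covariance matrix of $U$. Define
$$d_{\max}(\theta)=\sup_{\tau>0}\liminf_{n\to\infty}\frac1n\sum_i\min(\tau,\sigma_{n,i}^2).$$
For $0<d<d_{\max}(\theta)$ and large $n$, let the water level $\tau_n$ solve $\sum_i\min(\tau_n,\sigma_{n,i}^2)=nd$. The $n$-th order rate-distortion function and dispersion are
$$\mathbb R_{\theta,n}(d)=\frac1{2n}\sum_i\log^+\frac{\sigma_{n,i}^2}{\tau_n},\qquad \mathbb V_{\theta,n}(d)=\frac1{2n}\sum_i\min\Big(1,\frac{\sigma_{n,i}^2}{\tau_n}\Big)^2.$$

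**Theorem 5 (Gaussian approximation).** Let the noise be standard Gaussian. For every $\theta$, every $d\in(0,d_{\max}(\theta))$ and every $\epsilon\in(0,1)$, the codes of Theorem 4 satisfy
$$\frac{\log M_\theta(n,d,\epsilon)}n\le\mathbb R_{\theta,n}(d)+\Pi(\theta)+\sqrt{\frac{\mathbb V_{\theta,n}(d)}n}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}n\Big).\tag{7}$$
Every sequence of universal codes satisfies the reverse inequality for almost every $\theta$ in each cell.

The proof is in Appendix E. For the scalar source with noise variance $\sigma^2$, the eigenvalue asymptotics in [1] give $d_{\max}=\sigma^2/(a^2-1)$. The $n$-th order quantities converge at rate $O(1/n)$ [1], [2], and $\Pi=\log a$ by Proposition 1(c). This proves the following.

**Corollary 1.** For the Gauss-Markov source with unknown $a>1$, one sequence of codes has rate at most (2) for every $a$ and every $d\in(0,\sigma^2/(a^2-1))$. Every sequence of codes has rate at least (2) for almost every $a$.

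Applying Theorem 5 and Proposition 1 to the cells of all state and noise dimensions gives a second consequence.

**Corollary 2.** One sequence of codes satisfies (7), with $ph(\theta)$ in place of $\Pi(\theta)$, for all admissible Gaussian systems with $p$ outputs, of all orders. In each dimension, the term $ph(\theta)$ is optimal for Lebesgue-almost every $(A,B,C)$.

### D. The Connection between Universality and Parameter Estimation

By Theorem 1, a codeword $c$ is useful essentially only to the systems in $\mathcal R_n(c)$. A typical system can thus use a fraction of about $e^{-n\Pi}$ of any codebook. That fraction must itself be a good code for the system, which gives (5).

For (6), we write the source as a free response plus a remainder of polynomial size. Describing the free response takes $n\Lambda$ nats. The remainder changes little when $\theta$ is rounded to polynomial precision, so it can be coded universally at logarithmic cost. Finally, random subsampling of an optimal codebook for $U$ shows that the remainder needs $nh$ fewer nats than $U$ does.

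## V. Discussion

### A. Stationary and Nonstationary Sources

If no eigenvalue lies outside the unit circle, then $\Pi=0$. This includes systems with unit roots. More generally, Proposition 1(b) says that the linear term vanishes on a cell exactly when the unstable free responses are known in advance.

The ranks in (3) are attained on an open dense set. Shrinking a cell to an open subcell therefore leaves $\Pi$ unchanged. Prior calibration of the model to a fixed precision does not reduce the asymptotic cost.

### B. Comparison with the Fisher Information

In regular lossless problems, the leading term of the redundancy is half the log-determinant of the Fisher information of the block [23]. For the scalar source this rule suggests the correct value $n\log a$. It fails for general classes.

For example, let $B=C=I_3$ and $A=aG$, where $a>1$ and $G$ is an unknown orthogonal projection of rank two. There are three parameters. With Gaussian noise, the Fisher information in direction $E$ is $\sum_{t<n}\mathbb E|EX_t|^2$. This has order $a^{2n}$ for every nonzero tangent direction, because $EG\ne0$. The rule thus suggests $3\log a$ nats per sample.

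In Proposition 2, however, all the vectors $A^iv$ are parallel, and $Ev$ ranges over the plane spanned by $v$ and $\ker G$. Hence $\Pi=2\log a$. A single trajectory grows along only one direction of the unstable plane.

## VI. Conclusion

For semialgebraic classes of admissible linear sources with the noise of Section III-A, the price of universality is the exponent (4). For Gaussian noise and $d<d_{\max}$, the dispersion is unaffected. Our bounds are pointwise in the system and do not identify the coefficient of $\log n$. Finding that coefficient, and constructing efficient codes, remain open.

## Appendix A: Geometry of Free Responses

Throughout the appendices a cell is fixed and $n$ is large. The letter $K$ denotes constants that may change from line to line. They may depend on the cell, the noise law and previously chosen exponents, but not on $n$, $\theta$ or $c$. In statements about a fixed $\theta$, the threshold for "large $n$" and the constants in $O(\cdot)$ may depend on $\theta$. Let $\bar\rho>1$ bound the spectral radius on the cell.

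We use three published facts.

* **(F1)** The image of an analytic semialgebraic map on an open connected semialgebraic set is semialgebraic, and its dimension is the maximal rank of the map. The fibers of a semialgebraic map have a uniformly bounded number of connected components [20, Chs. 2, 9].
* **(F2)** Let $\mathcal T$ be semialgebraic of dimension $\delta$. For $0<r'\le r$, its intersection with any ball of radius $r$ can be covered by $K_{\mathcal T}(r/r')^\delta$ balls of diameter $r'$ [21, Ch. 5].
* **(F3)** Let $g$ be a nonzero polynomial on $\mathbb R^k$ of degree at most $\ell$, where $\ell\ge1$. For $R\ge1$, $\mathrm{Leb}\{|x|\le R:|g(x)|\le t\}\le K_gR^kt^{1/\ell}$. This follows from the Remez inequality [22].

The use of (F2) to bound entropy follows Yomdin's method; see [21].

### A. Linear Recurrences

A polynomial *annihilates* a sequence $e=(e_t)_{t\ge1}$ if it does so when evaluated at the forward shift. Write $W_te=(e_{t+1},\dots,e_{t+2k})$, and call $We=W_0e$ the *window* of $e$.

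**Lemma 1.** Let $e$ be annihilated by a monic polynomial $f$ of degree at most $2k$ whose roots have modulus at most $\bar\rho$. Let $\rho\ge1$.

(a) If all roots have modulus at most $\rho$, then $\|e\|_\infty\le n^K\rho^n|We|$.

(b) If all roots have modulus at least $\rho$, then $|We|\le n^K\rho^{-n}|W_{n-2k}e|$.

(c) Suppose that $f=f^+f^-$ and $e=e^++e^-$, where $f^\pm$ is monic and annihilates $e^\pm$. If the roots of $f^+$ are at distance at least $1/n$ from those of $f^-$, then $|W_te^+|\le n^K|W_te|$ for all $t\ge0$.

*Proof.* Let $H$ be a matrix of order at most $2k$ with bounded norm and spectral radius at most $r$, where $r\ge1/\bar\rho$. Write its Schur form as a diagonal matrix plus a strictly triangular one. In the expansion of $H^t$, every product with $2k$ or more strictly triangular factors vanishes. So $H^t$ has norm at most $K(t+1)^{2k}r^t$.

Apply this to the companion matrix of $f$ to get (a). For (b), apply it to the inverse of the companion matrix, which is bounded because the determinant has modulus at least one.

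For (c), we may assume that both factors are nonconstant. Their resultant has modulus at least $n^{-k^2}$. Cramer's rule gives polynomials $g^\pm$ with $\deg g^\pm<\deg f^\mp$, with coefficients at most $Kn^{k^2}$, and with $g^+f^++g^-f^-=1$. Applying $g^-f^-$ to $e$ yields $e^+$. Thus $W_te^+$ is a linear function of $e_{t+1},\dots,e_{t+4k}$ with coefficients at most $n^K$. The recurrence bounds these terms by $K|W_te|$. ∎

### B. Types

Put $\nu_i=\lfloor ns_i(\theta)\rfloor$ for $i\le k+1$. A *type* $\mathcal C$ is the set of systems in the cell with a given vector $\nu$. There are at most $n^{k+1}$ types.

Call $j\le k$ a *cut* of $\mathcal C$ if $\nu_j\ge\nu_{j+1}+2$. Every cut belongs to $J$. List the cuts as $j_1<\dots<j_g$, and put
$$\mu_i=\nu_{j_i},\qquad\mu_{g+1}=0,\qquad L_{\mathcal C}=\sum_{i=1}^g\delta_{j_i}(\mu_i-\mu_{i+1}).$$
At an index that is not a cut, $\nu$ drops by at most one. Therefore
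$$|n\Lambda(\theta)-L_{\mathcal C}|\le K\qquad\text{for }\theta\in\mathcal C.\tag{8}$$

Given two pairs $(\theta,x)$ and $(\theta',x')$ with $\theta,\theta'\in\mathcal C$, define
$$e=y(\theta,x)-y(\theta',x'),\qquad e^{(i)}=y(\theta,P_{j_i}(\theta)x)-y(\theta',P_{j_i}(\theta')x'),$$
and set $e^{(0)}=0$, $e^{(g+1)}=e$. For $1\le i\le g$ we have $We^{(i)}=\Phi_{j_i}(\theta,x)-\Phi_{j_i}(\theta',x')$.

Each of these sequences is annihilated by a product of factors of the two characteristic polynomials. The roots of those factors satisfy the following.

* **(T1)** For $1\le i\le g$, the roots for $e^{(i)}$ have modulus at least $e^{\mu_i/n}$. Those for $e-e^{(i)}$ have modulus at most $e^{(\mu_i-1)/n}$. The two groups are thus at least $1/n$ apart.
* **(T2)** For $1\le i\le g+1$, the roots for $e^{(i)}-e^{(i-1)}$ have modulus at most $e^{(\mu_i+k+1)/n}$.

### C. A Covering Bound

**Lemma 2.** Fix $b\ge1$. For every type $\mathcal C$, the set $\{(\theta,x):\theta\in\mathcal C,\ |x|\le n^b\}$ can be partitioned into at most $n^Ke^{L_{\mathcal C}}$ Borel pieces such that any two points of a piece satisfy
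$$|\theta-\theta'|\le n^{-b},\qquad\|y(\theta,x)-y(\theta',x')\|_\infty\le n^{-b}.$$

*Proof.* Let $\eta=n^{-b'}$, where $b'\ge b$ is chosen below. We refine a partition successively for $i=g+1,g,\dots,1$, so that within each piece
$$|We^{(i)}|\le\eta e^{-\mu_i}.\tag{9}$$

The cell is bounded, so all windows have norm at most $Kn^b$. Hence $n^K$ pieces suffice to obtain $|\theta-\theta'|\le\eta$ and (9) for $i=g+1$.

Suppose that (9) holds for $i+1$. Apply Lemma 1(c) to $e^{(i+1)}=e^{(i)}+(e^{(i+1)}-e^{(i)})$, using (T1). It shows that the values of $\Phi_{j_i}$ on a piece lie in a ball of radius $n^K\eta e^{-\mu_{i+1}}$. They also lie in the image of $\Phi_{j_i}$, a fixed semialgebraic set of dimension $\delta_{j_i}$. By (F2), splitting each piece into at most
$$n^Ke^{\delta_{j_i}(\mu_i-\mu_{i+1})}$$
parts achieves (9) for $i$. The product of these counts is at most $n^Ke^{L_{\mathcal C}}$.

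In a final piece, the window of $e^{(i)}-e^{(i-1)}$ has norm at most $2\eta e^{-\mu_i}$. By (T2) and Lemma 1(a), $\|e^{(i)}-e^{(i-1)}\|_\infty\le n^K\eta$, with $K$ independent of $b'$. Sum over $i$ and take $b'$ large. ∎

### D. A Volume Bound

By analyticity, there is a point $(\theta_0,x_0)$ at which every $D\Phi_j$ has rank $\delta_j$. The images of the $\Phi_j$ are nested, so $\delta_j$ is nondecreasing in $j$.

We select $m+k$ scalar functions with independent differentials at this point. Go through $J$ in increasing order. At the index $j$, add coordinates of $\Phi_j$ until $\delta_j$ functions have been selected in total. This is possible because the differentials of those coordinates span a space of dimension $\delta_j$. Complete the selection with coordinates of $(\theta,x)$.

Let $\Psi:\Omega\times\mathbb R^k\to\mathbb R^{m+k}$ be the resulting map, and let $\Delta=\det D\Psi$. Since $\Psi$ is affine in $x$, the function $\Delta(\theta,\cdot)$ is a polynomial of degree at most $m$. It is nonzero for almost every $\theta$, because $\Delta(\cdot,x_0)$ is analytic and not identically zero.

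Let $\Omega_n$ be the set of $\theta$ with $n(s_j-s_{j+1})\ge2$ for all $j\in J$. Every $\theta$ lies in $\Omega_n$ for large $n$. Define
$$w_b(\theta,c)=\mathrm{Leb}\big\{x:\ |x|\le n^b,\ |\Delta(\theta,x)|\ge n^{-b},\ \|y(\theta,x)-c\|\le n^b\big\}.\tag{10}$$

**Lemma 3.** Fix $b\ge1$. For all $c\in\mathbb R^{np}$,
$$\int_{\Omega_n}e^{n\Lambda(\theta)}w_b(\theta,c)\,d\theta\le n^K.$$

*Proof.* Fix a type $\mathcal C$ that meets $\Omega_n$. Its cuts are exactly the elements of $J$. Let $\mathcal G$ be the set of pairs $(\theta,x)$ with $\theta\in\mathcal C$ that satisfy the conditions in (10).

Two points of $\mathcal G$ have $\|e\|_\infty\le2n^{b+1/2}$. Apply Lemma 1(c) at $t=n-2k$ and then Lemma 1(b), using (T1). This gives $|We^{(i)}|\le n^Ke^{-\mu_i}$ for $1\le i\le g$. Hence $\Psi(\mathcal G)$ lies in a box of volume at most
$$n^K\exp\Big(-\sum_{i=1}^g\mu_i(\delta_{j_i}-\delta_{j_{i-1}})\Big)=n^Ke^{-L_{\mathcal C}},$$
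where $\delta_{j_0}=0$.

A point with $\Delta\ne0$ is isolated in its fiber. By (F1), $\Psi$ is therefore at most $K$-to-one on $\mathcal G$. The area formula gives
$$n^{-b}\,\mathrm{Leb}(\mathcal G)\le\int_{\mathcal G}|\Delta|\le n^Ke^{-L_{\mathcal C}}.$$
Use (8) and sum over types. ∎

## Appendix B: Estimation Proofs

### A. Decomposition of the Source

We use the backward representation of the unstable modes, as in [14]. Let $\hat A=(AP+I-P)^{-1}P$, which inverts $A$ on $\mathcal V$ and vanishes on $\ker P$. Solving (1) gives
$$U=y(\theta,\xi)+S,\qquad \xi=\sum_{s=1}^n\hat A^sBZ_s,\tag{11}$$
where
$$S_t=C\sum_{s\le t}A^{t-s}(I-P)BZ_s-C\sum_{t<s\le n}\hat A^{s-t}BZ_s.$$
We write $S(\theta')$ for the remainder of the system $\theta'$ driven by the same noise.

Put $\kappa=4/\alpha$ and $\mathcal B=\{\max_{t\le n}|Z_t|\le n^\kappa\}$. Markov's inequality gives $\mathbb P[\mathcal B^c]\le n^{-2}$ for large $n$.

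**Lemma 4.** Fix $\theta$ and $b\ge1$. For large $n$ and all $\theta'$ with $|\theta'-\theta|\le1/n$, the following hold.

(a) On $\mathcal B$,
$$|\xi|\le n^{\kappa+1},\qquad\|S\|_\infty\le n^{\kappa+k+1},\qquad\|S(\theta')-S\|_\infty\le n^{\kappa+2k+1}|\theta'-\theta|.$$

(b) Given $Z_{k+1},\dots,Z_n$, the vector $\xi$ has a density on $\mathcal V$ that is bounded uniformly in $n$ and in the conditioning.

(c) For every $c$, each of the sets
$$\{v\in\mathcal V(\theta'):\|y(\theta',v)-c\|\le n^b\},\qquad\{x\in\mathbb R^k:|x|\le n^b,\ \|y(\theta',x)-c\|\le n^b\}$$
has volume at most $n^Ke^{-nh(\theta')}$ in its ambient space.

*Proof.* (a) Work on a small closed ball around $\theta$ in $\Omega$. The Schur expansion used in Lemma 1 bounds $A^t(I-P)$ by $O((t+1)^{k-1})$, and shows that $\hat A^t$ decays geometrically. Both bounds are uniform on the ball. By the product rule, the derivative of $A^t(I-P)$ in $\theta$ is $O((t+1)^{2k-1})$, and that of $\hat A^t$ decays geometrically. Substitute these bounds in (11).

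(b) By controllability, the map $(z_1,\dots,z_k)\mapsto\sum_{s\le k}\hat A^sBz_s$ is onto $\mathcal V$. Choose scalar noise components whose columns form a basis of $\mathcal V$, and condition on all the others. The chosen components have a bounded joint density.

(c) Let $v,v'$ lie in the first set, and let $A'$ be the state matrix of $\theta'$. Observability, applied to the last $k$ outputs, gives $|A'^n(v-v')|=O(n^{b+1/2})$ uniformly near $\theta$. The determinant of $A'^n$ on $\mathcal V(\theta')$ has modulus $e^{nh(\theta')}$, which proves the first bound. For the second set, the component of $x$ in $\ker P(\theta')$ is $O(n^b)$. Fix that component, apply the first bound, and integrate. ∎

In the next two proofs, $\zeta$ is uniform on the unit ball of $\ker P$ and independent of the noise, and $\bar\xi=\xi+\zeta$. Then $\bar\xi$ has a density on $\mathbb R^k$ that is bounded uniformly in $n$. On $\mathcal B$,
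$$|\bar\xi|\le2n^{\kappa+1},\qquad\|U-y(\theta,\bar\xi)\|_\infty\le2n^{\kappa+k+1}.\tag{12}$$

### B. Proof of Theorem 1

Choose $b\ge\kappa+k+2$ with $b\ge(m+1)(k(\kappa+2)+2)$. Put $b_1=b+m(\kappa+2)+1$, and define
$$\mathcal R_n(c)=\{\theta\in\Omega_n:\ w_b(\theta,c)\ge n^{-kb_1-1}e^{-nh(\theta)}\}.$$
Part (a) follows from Lemma 3, since $\Pi=\Lambda-h$.

For (b), fix $\theta$ with $\Delta(\theta,\cdot)\not\equiv0$. By (F3), the set $\{|x|\le n^{\kappa+2}:|\Delta(\theta,x)|<2n^{-b}\}$ has measure $O(n^{-2})$. So the event
$$\mathcal B\cap\{|\Delta(\theta,\bar\xi)|\ge2n^{-b}\}$$
has probability $1-O(n^{-2})$.

On this event, take any $c$ with $\|U-c\|\le n$, and consider the points
$$x=\bar\xi+\hat A^nv+v',\qquad v\in\mathcal V,\quad v'\in\ker P,\quad|v|,|v'|\le n^{-b_1}.$$
They fill a set of volume at least $n^{-kb_1-1}e^{-nh}$, and they satisfy $|x|\le n^{\kappa+2}$. On that ball the gradient of $\Delta(\theta,\cdot)$ is $O(n^{m(\kappa+2)})$, so $|\Delta(\theta,x)|\ge n^{-b}$. Also $\|y(\theta,x-\bar\xi)\|_\infty=O(n^{k-1})$, so (12) gives $\|y(\theta,x)-c\|\le n^b$.

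All these points are thus counted in (10), and $\theta\in\mathcal R_n(c)$. This conclusion does not involve $\zeta$. ∎

### C. Proof of Theorem 2

Let $f_\theta$ be the density of $U$, and let $\bar f=\int_\Omega f_\theta\,d\theta$. We claim that there is a constant $K_0$ such that, for almost every $\theta$,
$$\mathbb P_\theta\big[f_\theta(U)\le n^{K_0}e^{n\Pi(\theta)}\bar f(U)\big]\to1.\tag{13}$$

Apply Lemma 2 with $b=2\kappa+k+4$. Call a piece of type $\mathcal C$ *light* if its measure is below $n^{-K_1}e^{-L_{\mathcal C}}$. Choose $K_1$ so that the light pieces of all types have total measure at most $n^{-2}$. This is summable. So, for almost every $\theta$, the measure of the $\theta$-section of their union tends to zero.

Fix such a $\theta$. With probability tending to one, $\mathcal B$ occurs and $(\theta,\bar\xi)$ lies in a piece that is not light. By Lemma 4(c), every $\theta'$-section of that piece has measure at most $n^Ke^{-nh(\theta)}$. Here we use that $nh$ varies by at most $k$ on a type. By (8), the set $\mathcal N$ of $\theta'$ whose sections have positive measure satisfies
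$$\mathrm{Leb}(\mathcal N)\ge n^{-K}e^{-n\Pi(\theta)}.$$

Take $\theta'\in\mathcal N$ and a point $(\theta',x')$ of the piece. Write $y=y(\theta,\bar\xi)$ and $y'=y(\theta',x')$. Since $C=I$, for $1\le t<n$,
$$(A'-A)U_t=(A'-A)(U_t-y_t)+A'(y_t-y'_t)+(y'_{t+1}-y_{t+1}).$$
By (12) and Lemma 2, this is $O(n^{\kappa+k+1-b})$. The residuals under $\theta'$ are therefore
$$B'^{-1}(U_t-A'U_{t-1})=Z_t+O(n^{\kappa+k+1-b}),\qquad U_0=0.$$
Also $n\log|\det B'/\det B|=O(n^{1-b})$. The Gaussian density formula now gives $f_{\theta'}(U)\ge f_\theta(U)/2$. Integrating over $\mathcal N$ proves (13).

Let $\mathcal E_\theta$ be the event in (13). If $\sup_c\mathrm{Vol}_n(\mathcal R_n(c))\le n^{-K_0-2}$, then
$$\int_\Omega\mathbb P_\theta[\theta\in\mathcal R_n(U),\ \mathcal E_\theta]\,d\theta\le n^{K_0}\int\bar f(u)\,\mathrm{Vol}_n(\mathcal R_n(u))\,du\le n^{-2}.$$
By summability, the integrand on the left tends to zero almost everywhere. Combine this with (13). ∎

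## Appendix C: Converse Proof

*Proof of Theorem 3.* Let $c_{n,1},c_{n,2},\dots$ be the code of blocklength $n$. With the regions and the constant $K$ of Theorem 1, put
$$F_n(\theta)=e^{n\Pi(\theta)}\sum_{i\le e^{n^2}}\frac1i\,\mathbf 1\{\theta\in\mathcal R_n(c_{n,i})\}.$$
Theorem 1(a) gives $\int F_n\le(n^2+1)n^K$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta$ satisfies $F_n(\theta)\le n^{K+4}$ for all large $n$. Fix such a $\theta$ for which Theorem 1(b) also holds. Fix $d$ and $\epsilon$, and write $M=M_\theta(n,d,\epsilon)$.

Suppose first that $M\le e^{n^2}$. Among the first $M$ codewords, keep those with $\theta\in\mathcal R_n(c_{n,i})$. Their number is at most
$$Me^{-n\Pi(\theta)}F_n(\theta)\le Mn^{K+4}e^{-n\Pi(\theta)}.$$
By Theorem 1(b), with probability at least $1-1/n$, no discarded codeword is within distance $\sqrt d$ of $U$. The retained codewords thus have excess-distortion probability at most $\epsilon+1/n$. Their number is at least $M_\theta^\star(n,d,\epsilon+1/n)$, which proves (5).

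Suppose now that $M>e^{n^2}$. On $\mathcal B$, Lemma 4(a) allows us to cover $S$ with $e^{O(n\log n)}$ balls of radius $\sqrt d/2$, and $y(\theta,\xi)$ with $e^{O(n)}$ such balls. The right side of (5) is therefore $O(n\log n)$, and (5) again holds. ∎

## Appendix D: Achievability Proof

Put $\eta=n^{-2}$.

### A. Removing the Unstable Modes from a Codebook

**Lemma 5.** Fix $\theta$. For large $n$, all $0<r\le n$ and all $0<\epsilon<1-4\eta$,
$$M(S;r+\eta,\epsilon+4\eta)\le n^Ke^{-nh}M(U;r,\epsilon).$$

*Proof.* Let $\mathcal K$ be an optimal codebook for $U$, of size $M$. Write $Z'=(Z_1,\dots,Z_k)$ and $Z''=(Z_{k+1},\dots,Z_n)$. Define
$$\pi(c,z'')=\mathbb P[\mathcal B,\ \|U-c\|\le r\mid Z''=z''].$$
On the event in this probability, $\|y(\theta,\xi)-c\|\le n^{\kappa+k+2}$. Lemma 4(b) and (c) give
$$\pi(c,z'')\le n^{K_2}e^{-nh}\tag{14}$$
for a constant $K_2$.

Call $z''$ *good* if $\sum_{c\in\mathcal K}\pi(c,z'')\ge\eta$. The event that $\mathcal B$ occurs and $U$ is covered has probability at least $1-\epsilon-\eta$. Values of $Z''$ that are not good contribute at most $\eta$ to it. Hence $Z''$ is good with probability at least $1-\epsilon-2\eta>0$.

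By (14), a good $z''$ has at least $N=\eta n^{-K_2}e^{nh}$ codewords with $\pi(c,z'')>0$. In particular, $M\ge N$. Draw $\lceil nM/N\rceil$ codewords independently and uniformly from $\mathcal K$. For a good $z''$, the probability that none of them has $\pi(c,z'')>0$ is at most $e^{-n}$.

Averaging over $Z''$, we obtain a subset $\mathcal K'$ of size at most $n^Ke^{-nh}M$ with the following property. With probability at least $1-\epsilon-3\eta$, some $c\in\mathcal K'$ has $\pi(c,Z'')>0$.

Regard $U$ and $S$ as linear functions of $(z',z'')$. Let $\mathcal L\subseteq\mathbb R^{np}$ be the span of the free responses of $\theta$ and of the vectors $S(z',0)$. Its dimension is at most $k+kq$. If $\pi(c,Z'')>0$, then $\|U(z',Z'')-c\|\le r$ for some $z'$. By (11),
$$U(z',Z'')-S(Z',Z'')\in\mathcal L.$$
So the actual remainder $S=S(Z',Z'')$ is within $r$ of a point of $c+\mathcal L$. On $\mathcal B$, that point has norm at most $n^{\kappa+k+2}$.

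Replace each $c\in\mathcal K'$ by an $\eta$-net of the points of $c+\mathcal L$ with norm at most $n^{\kappa+k+2}$. Each net has at most $n^K$ points, because the dimension of $\mathcal L$ is bounded. The union of the nets is the required codebook. ∎

### B. Proof of Theorem 4

We first treat one cell. Let $b=\kappa+2k+4$. The code has two ingredients.

1. For each type $\mathcal C$, let $\mathcal Y_{\mathcal C}$ contain one free response from each piece in Lemma 2.
2. Let $\hat\theta$ range over an $n^{-b}$-net of $\Omega$ of size at most $n^K$. Let $r\in(0,n]$ and $\epsilon'\in(0,1)$ range over multiples of $\eta$. For each such triple, let $\mathcal K(\hat\theta,r,\epsilon')$ be a codebook attaining $M(S(\hat\theta);r,\epsilon')$.

There are at most $n^K$ sumsets $\mathcal Y_{\mathcal C}+\mathcal K(\hat\theta,r,\epsilon')$. Concatenate them in order of increasing size, and extend the list arbitrarily. A sumset of size $M$ then lies within the first $n^KM$ entries.

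Fix $\theta,d,\epsilon$. Put $r_0=\sqrt{d-1/n}$, $\epsilon_0=\epsilon-1/n$ and $M_0=M(U;r_0,\epsilon_0)$. Let $\mathcal C$ be the type of $\theta$, and let $\hat\theta$ be a nearest net point. On $\mathcal B$ we have $\|S(\hat\theta)-S\|\le\eta$ by Lemma 4(a). Lemma 5 therefore gives
$$M(S(\hat\theta);r_0+2\eta,\epsilon_0+5\eta)\le n^Ke^{-nh}M_0.$$
Round these two arguments up to multiples $r,\epsilon'$ of $\eta$. By Lemma 2 and (8), the corresponding sumset has size at most
$$n^Ke^{n\Lambda(\theta)}e^{-nh(\theta)}M_0=n^Ke^{n\Pi(\theta)}M_0.$$

Outside an event of probability $\epsilon_0+7\eta$, the event $\mathcal B$ occurs and $S$ is within $r_0+4\eta$ of $\mathcal K(\hat\theta,r,\epsilon')$. On $\mathcal B$, the response $y(\theta,\xi)$ is within $\eta$ of $\mathcal Y_{\mathcal C}$. By (11), $U$ is then within $r_0+5\eta$ of the sumset. For large $n$ we have $r_0+5\eta\le\sqrt d$ and $\epsilon_0+7\eta\le\epsilon$. This proves (6) for one cell.

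For countably many cells, place entry $i$ of the $\ell$-th list at position $2^{\ell-1}(2i-1)$. This costs the $\ell$-th cell at most $\ell\log2$ nats. ∎

## Appendix E: Proof of Theorem 5

Theorem 5 follows by inserting the next lemma into (5) and (6). The lemma is a version of [2, Cor. 2] that permits perturbations of $d$ and $\epsilon$. We include a proof under our hypotheses, using the tilted information method of [5].

**Lemma 6.** Let the noise be standard Gaussian, $d\in(0,d_{\max}(\theta))$ and $\epsilon\in(0,1)$. If $d'=d+O(1/n)$ and $\epsilon'=\epsilon+O(1/n)$, then
$$\log M_\theta^\star(n,d',\epsilon')=n\mathbb R_{\theta,n}(d)+\sqrt{n\mathbb V_{\theta,n}(d)}\,Q^{-1}(\epsilon)+O(\log n).$$

*Proof.* Rotate $U$ to a vector $G$ with $N=np$ independent components of variances $\sigma_i^2$. Write $\tau=\tau_n$, $v_i=\max(\sigma_i^2,\tau)$, $D=nd$ and $D'=nd'=D+O(1)$.

Choose $\bar\tau$ and $\bar d>d$ such that $\sum_i\min(\bar\tau,\sigma_i^2)\ge n\bar d$ for large $n$. Then $d/p\le\tau\le\bar\tau$. Since $\min(\bar\tau,\sigma_i^2)-\min(\tau,\sigma_i^2)\le\bar\tau(1-\tau/v_i)$,
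$$\sum_i(1-\tau/v_i)\ge n(\bar d-d)/\bar\tau.\tag{15}$$

The tilted information is
$$\jmath(g)=\sum_i\Big(\frac12\log\frac{v_i}\tau+\frac{g_i^2}{2v_i}\Big)-\frac D{2\tau}.$$
The variable $\jmath(G)$ has mean $n\mathbb R_{\theta,n}(d)$ and variance $n\mathbb V_{\theta,n}(d)$. The variance has order $n$ by (15), and the centered summands have bounded third absolute moments. The Berry–Esseen theorem thus applies with error $O(n^{-1/2})$.

*Lower bound.* For every $c$,
$$\mathbb E\exp\Big(\jmath(G)+\frac{D-|G-c|^2}{2\tau}\Big)\le1.$$
Indeed, the $i$-th factor of this expectation equals $1$ if $\sigma_i^2>\tau$, and $\exp(c_i^2(\sigma_i^2-\tau)/(2\tau^2))$ otherwise. Hence $\mathbb P[|G-c|^2\le D',\ \jmath(G)\ge t]=O(e^{-t})$. A code with $M$ codewords and excess probability $\epsilon'$ must then satisfy
$$1-\epsilon'\le\mathbb P[\jmath(G)<\log M+\log n]+O(1/n).$$
The Berry–Esseen theorem gives the lower bound.

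*Upper bound.* Draw codewords $Y$ with independent components $\mathcal N(0,v_i-\tau)$. For fixed $g$, tilt the law of $Y$ by $\exp(-|Y-g|^2/(2\tau))$. The normalizing constant is $\exp(-\jmath(g)-D/(2\tau))$. Under the tilted law $\tilde{\mathbb P}$, we have $Y-g\sim\mathcal N(\beta,\Gamma)$, where
$$\beta_i=-\tau g_i/v_i,\qquad\Gamma=\operatorname{diag}\big(\tau(1-\tau/v_i)\big).$$
Consequently,
$$\mathbb P[|Y-g|^2\le D']\ge e^{-\jmath(g)-O(1)}\,\tilde{\mathbb P}[D'-1\le|Y-g|^2\le D'].\tag{16}$$

When $g=G$, each $\beta_i$ has variance at most $\tau$, and $\mathbb E|\beta|^2+\operatorname{tr}\Gamma=D$. By Bernstein's inequality, with probability at least $1-1/n$,
$$|\beta|^2+\operatorname{tr}\Gamma=D+O(\sqrt{n\log n}).$$
Fix such a $g$. Write $Y-g=\beta+R\,\Gamma^{1/2}\omega$, where $R\sim\chi_N$ and $\omega$ is an independent uniform unit vector.

We have $\mathbb E\langle\beta,\Gamma^{1/2}\omega\rangle^2=O(1)$ and $\operatorname{Var}(N\omega^\top\Gamma\omega)\le2\operatorname{tr}\Gamma^2=O(n)$. By Chebyshev's inequality, with probability at least $1/2$,
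$$\langle\beta,\Gamma^{1/2}\omega\rangle=O(1),\qquad N\omega^\top\Gamma\omega=\operatorname{tr}\Gamma+O(\sqrt n).$$
For such $\omega$, the function $\varphi(r)=|\beta+r\Gamma^{1/2}\omega|^2$ satisfies $\varphi(\sqrt N)=D'+O(\sqrt{n\log n})$. By (15), its derivative is positive and of order $\sqrt n$ on $[\sqrt N/2,2\sqrt N]$.

So $\varphi(r)\in[D'-1,D']$ on an interval whose length has order $n^{-1/2}$ and which lies within $O(\sqrt{\log n})$ of $\sqrt N$. By Stirling's formula, the $\chi_N$ density there is at least $e^{-O(\log n)}$. Thus the right side of (16) is at least $e^{-\jmath(g)-O(\log n)}$.

A random code with $M$ codewords therefore has average excess probability at most
$$\frac1n+e^{-n}+\mathbb P[\jmath(G)>\log M-O(\log n)].$$
The Berry–Esseen theorem gives the upper bound. ∎

## Appendix F: Evaluation of $\Pi$

### A. Proof of Proposition 1

The difference of two free responses satisfies a monic recurrence of order $2k$. A free response is therefore determined by its window.

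(a) By observability, $\Phi_j(\theta,\cdot)$ has rank $j$, so $\delta_j\ge j$. A response from $\mathcal V_j$ is a polynomial function of $j$ recurrence coefficients and $j$ initial outputs. Hence $\delta_j\le(p+1)j$. Substitute in (4) and use $\sum_{j\in J}j(s_j-s_{j+1})=h$.

(b) Assume that $J\ne\emptyset$, the other case being trivial, and let $u=\max J$. The range of $\Phi_u(\theta,\cdot)$ is a $u$-dimensional subspace that depends analytically on $\theta$. We have $\delta_u=u$ exactly when every $\theta$-derivative of $\Phi_u$ lies in this subspace. Since the cell is connected, this holds exactly when the subspace is constant.

If it is not constant, then $\Pi\ge s_u>0$. If it is constant, so is the space of unstable free responses. The responses from $\mathcal V_j$ form the spectral subspace of the shift on that space for its $j$ largest eigenvalues. They are then also independent of $\theta$, and $\delta_j=j$ for all $j\in J$.

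(c) Near a generic point the eigenvalues are simple, and the responses from $\mathcal V_j$ are $\sum_{i\le j}\lambda_i^tw_i$ with $w_i\in\mathbb C^p\setminus\{0\}$. In both families the pairs $(\lambda_i,w_i)$ range over an open set, subject only to conjugation symmetry. They give $(p+1)j$ real parameters, which the response determines up to order. Thus $\delta_j=(p+1)j$. ∎

### B. Proof of Proposition 2

The pairs $(\theta,v)$ with $v\in\mathcal V_j(\theta)$ form a manifold of dimension $m+j$, and $(\theta,v)\mapsto(\theta,Av)$ is a diffeomorphism of it. So $\delta_j$ is the maximal rank on this manifold of
$$(\theta,v)\mapsto(v,Av,\dots,A^{2k-1}v).$$

Let $(\dot\theta,\dot v)$ be a tangent vector, and let $E$ be the corresponding derivative of $A$. This vector is in the kernel of the differential exactly when $\dot v=0$ and $EA^iv=0$ for $0\le i<k$.

Conversely, suppose that $\dot\theta$ satisfies $EA^iv=0$ for $0\le i<k$. Then
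$$\dot P_jv=\frac1{2\pi\mathrm i}\oint(z-A)^{-1}E(z-A)^{-1}v\,dz=0,$$
so $(\dot\theta,0)$ is tangent to the manifold. The kernel thus has dimension $m$ minus the rank in the statement. This proves the formula for $\delta_j-j$.

In the first three families of the table, generic eigenvalues are simple, and a generic $v$ is cyclic for $\mathcal V_j$. The rank is then the dimension of the space of restrictions $E|_{\mathcal V_j}$. This equals $kj$, $\sum_{i\le j}(k-i+1)$ and $j$, respectively.

In the fourth family the rank is $1$. In the fifth, for generic $A_1$ and $v$, the matrix $I_N\otimes E_1$ annihilates all $A^iv$ exactly when $E_1$ vanishes on the leading invariant subspace of $A_1$ of dimension $j/N$. The rank is $\ell j/N$. Summation by parts in (4) gives the table. ∎
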